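# Thicket Density Determines the Private Mistake Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich and Livni showed that every class of finite Littlestone dimension $d$ has an $(\epsilon,\delta)$-differentially private online learner that makes $O_d(\ln(T/\delta)/\epsilon)$ mistakes in $T$ rounds. We ask what the true constant is for a given class, and determine it for adaptive adversaries and negligible $\delta$. If $\ln T\ll\ln(1/\delta)\ll T$, the optimal mistake bound of every Littlestone class is
$$(\rho+o(1))\,\frac{\ln(1/\delta)}{\epsilon}.$$
Here $\rho$ is the *thicket density* of the class, the growth exponent of the number of paths it realizes in a mistake tree. It is an integer, it is at most $d$, and it can equal $1$ while $d$ is arbitrarily large. If the adversary also sees the current hypothesis, the constant is at most $2\rho$, and the factor $2$ cannot be improved.

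## 1 Introduction

Littlestone [Lit88] determined the mistake bound of deterministic online learning exactly: for every class, it is the Littlestone dimension $d$. Golowich and Livni [GL21] introduced the private version of the problem, in which the whole sequence of hypotheses must be differentially private. Their learner makes $2^{O(2^d)}\ln(T/\delta)/\epsilon$ mistakes against an oblivious adversary. Li, Wang and Ye [LWY25] obtained a bound of the same form against an adaptive adversary.

These bounds suggest that the constant in front of the logarithm is some function of $d$. We ask which parameter of the class it really is. We work under the usual convention that $\delta=T^{-\omega(1)}$, which is also that of [LWY25], so the leading term is a multiple of $\ln(1/\delta)/\epsilon$.

The answer is the thicket density $\rho$, which Bhaskar [Bha21] introduced and identified with Shelah's $\omega$-rank. We prove the following.

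- Against an adaptive adversary, the optimal constant is exactly $\rho$, for every Littlestone class (Theorem 4.1).
- Against an adversary who sees the current hypothesis before choosing the example, a model raised in [GL21], the constant lies between $\rho$ and $2\rho$. For each $\rho$, some class needs $2\rho$ (Theorem 4.2).

Informally, $d$ counts successive binary choices that the adversary can make, while $\rho$ counts successive choices among unboundedly many alternatives. Each choice of the second kind costs $\ln(1/\delta)/\epsilon$ mistakes. All other choices contribute only to lower-order terms.

### 1.1 Related work

Besides the upper bounds above, Lyu [Lyu26] obtained $\tilde O(d^{9.5}\log T\log(1/\delta)/\epsilon)$ mistakes against oblivious adversaries. Lower bounds have concentrated on the horizon [CLNSS24, DSS24]. They include $\Omega(d\log T)$ for small $\delta$ [LWY24] and $\Omega(d(\log T)^{2/3}/\epsilon)$ for larger $\delta$ [San26]. Li, Wang and Ye [LWY24] also showed that infinite classes cannot be learned against adaptive adversaries when $\delta=0$. Our lower bound builds on their multiplicative-weights adversary.

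The closest work in technique is that of Moran and Yan [MY26], who give a private PAC learner with sample complexity nearly linear in $d$. Our construction shares three ingredients with theirs, and they should be credited to that paper:

- ranking predictors by the dimension of their local version spaces;
- raising the rank by a majority vote over a *good* family, in the sense of Malliaris and Shelah [MS14];
- adding a bonus for rank to the empirical score.

Their ranks run up to $d$. We replace the Littlestone dimension by a rank based on wide stars, so that ours run only up to $\rho$. We then give an online mechanism that loses no constant factor, and a matching lower bound for every class.

## 2 Preliminaries

### 2.1 Online Learning

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be nonempty. A *mistake tree* is a complete binary tree with a point of $\mathcal X$ at each internal node and the labels $0,1$ on its two outgoing edges. A root-to-leaf path is *realized* if some $h\in\mathcal H$ agrees with all its labelled points. Let $\Phi(n)$ be the largest number of realized paths in a tree of depth $n$. The *Littlestone dimension* and the *thicket density* are
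$$d=\sup\{n:\Phi(n)=2^n\},\qquad \rho=\inf\{a\ge0:\Phi(n)=O(n^a)\}.$$
We assume $d<\infty$ throughout. If a point splits a class of finite Littlestone dimension into two nonempty parts, then at least one part has smaller dimension.

### 2.2 Differential Privacy

Two distributions are *$(\epsilon,\delta)$-close* if $\Pr_b[E]\le e^\epsilon\Pr_{1-b}[E]+\delta$ for every event $E$ and both $b\in\{0,1\}$. Two streams of equal length are *neighbours* if they differ in at most one position.

We use the AboveThreshold procedure with threshold $\theta$ and parameter $\epsilon'$. It draws $z\sim\mathrm{Lap}(2/\epsilon')$, reads numbers $\sigma_1,\sigma_2,\dots$, and halts at the first $t$ with $\sigma_t+z_t\ge\theta+z$, where the $z_t\sim\mathrm{Lap}(4/\epsilon')$ are independent. If every $\sigma_t$ changes by at most $1$, the probability of each sequence of answers changes by a factor of at most $e^{\epsilon'}$ [DR14, Theorem 3.23].

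## 3 Problem Setup

**Adaptive adversaries.** In round $t\le T$, the adversary chooses $(x_t,y_t)$ from its own coins and $h_1,\dots,h_{t-1}$. The learner publishes a hypothesis $h_t:\mathcal X\to\{0,1\}$ and then receives the example. It makes a mistake if $h_t(x_t)\ne y_t$. The adversary is *realizable* if the final stream is always consistent with some member of $\mathcal H$.

The protocol of [GL21] lets the learner see $x_t$ before publishing $h_t$. Our learner does not use this, and the lower bound of Theorem 4.1 allows it.

**Privacy.** In one round, chosen adaptively, the adversary offers two examples, and a hidden bit $b$ decides which one the learner gets. The learner is *$(\epsilon,\delta)$-private* if, for every adversary, realizable or not, the views under $b=0$ and $b=1$ are $(\epsilon,\delta)$-close. The view consists of the adversary's coins and the published hypotheses. If two examples are offered in up to $k$ rounds, switching them one at a time gives
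$$\Pr\nolimits_1[E]\le e^{k\epsilon}\big(\Pr\nolimits_0[E]+k\delta\big).\tag{1}$$

Let $M(\mathcal H;T,\epsilon,\delta)$ be the infimum, over private learners, of the worst expected number of mistakes against a realizable adversary.

**Strong adversaries.** Here $h_t$ is published first, and the adversary chooses $(x_t,y_t)$ after seeing it. This applies to the privacy game too. The optimal mistake bound is denoted $M^{\rm str}$. Clearly $M^{\rm str}\ge M$.

## 4 Main Results

Fix $\mathcal H$ and $\epsilon\in(0,1]$. Asymptotic statements refer to $T\to\infty$ with $\delta=\delta(T)$. The main regime is
$$\ln(1/\delta)=\omega(\ln T)\quad\text{and}\quad\ln(1/\delta)=o(T).\tag{2}$$

**Theorem 4.1 (Adaptive adversaries).** *Let $\mathcal H$ be a Littlestone class of thicket density $\rho$.*

*(a) For every $\zeta>0$ there is $C=C(\mathcal H,\epsilon,\zeta)$ such that, for all $T\ge2$ and $\delta\in(0,1)$,*
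$$M\le(\rho+\zeta)\frac{\ln(1/\delta)}{\epsilon}+C\ln T.$$

*(b) If $\delta\to0$ and $\ln(1/\delta)=o(T)$, then $M\ge(\rho-o(1))\ln(1/\delta)/\epsilon$.*

*In particular, under (2), $M=(\rho+o(1))\ln(1/\delta)/\epsilon$.*

**Theorem 4.2 (Strong adversaries).** *Part (a) holds for $M^{\rm str}$ with $2\rho$ in place of $\rho$. For every integer $\rho\ge1$ there is a Littlestone class of density $\rho$ for which, under (2),*
$$M^{\rm str}=(2\rho+o(1))\frac{\ln(1/\delta)}{\epsilon}.$$

**An example.** Let $\mathcal X$ be the set of polynomials in $k$ variables of degree at most $D\ge1$ over an infinite field $\mathbb F$. For $\theta\in\mathbb F^k$ let $h_\theta(x)=\mathbf 1[x(\theta)=0]$. Binary search on each coordinate gives $d\ge k\lfloor\log_2D\rfloor$. However, $\rho=k$, so the private constant is the number of parameters, whatever the degree.

To see that $\rho\ge k$, try $n$ values for each coordinate, which gives $\Phi(kn)\ge n^k$. For the converse we use the argument of [RBG01]. For each realized path choose a witness $\theta$, and multiply the polynomials on the path that do not vanish at $\theta$. With the paths in lexicographic order, the values of these products at the witnesses form a triangular matrix with nonzero diagonal. The products are therefore linearly independent, and $\Phi(n)\le\binom{nD+k}{k}$.

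**Scope.** The learner is not claimed to be efficient, and $C$ depends on the class, not only on $d$. We do not determine the constant when $\delta=T^{-\Theta(1)}$, where the $\ln T$ term matters. Nor do we determine it for oblivious adversaries, where it can be smaller: point functions on $\mathbb N$ have density $1$, but their oblivious mistake bound is polylogarithmic in $T$ even at $\delta=0$ [LWY24].

## 5 Algorithm

**Star rank.** Let $m\ge3$. For a class $V$, put $\mathrm{rk}_m(V)\ge0$ if $V\neq\emptyset$. Put $\mathrm{rk}_m(V)\ge j+1$ if there are examples $(x_1,y_1),\dots,(x_m,y_m)$, called a *star*, such that each of the $m$ classes
$$V^i=\{h\in V:\ h(x_i)\ne y_i\text{ and }h(x_l)=y_l\text{ for all }l\ne i\}$$
has $\mathrm{rk}_m(V^i)\ge j$.

By induction, $\mathrm{rk}_m(V)$ is monotone in $V$ and nonincreasing in $m$. It is at most the Littlestone dimension of $V$, since $x_1$ separates $V^1$ from $V^2$. Let $\rho_*=\min_m\mathrm{rk}_m(\mathcal H)$, and fix an $m$ that attains the minimum.

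**Layers.** For $f:\mathcal X\to\{0,1\}$ and $Z\subseteq\mathcal X$, let $\mathcal H[f,Z]$ be the set of $h\in\mathcal H$ that agree with $f$ on $Z$. For $0\le j\le\rho_*+1$ let $n_j=d+1+(\rho_*+1-j)m$, and
$$F_j=\{f:\ \mathrm{rk}_m(\mathcal H[f,Z])\ge j\text{ whenever }|Z|\le n_j\}.$$
Then $\mathcal H\subseteq F_0$, and taking $Z=\emptyset$ shows that $F_{\rho_*+1}=\emptyset$. Each $F_j$ has Littlestone dimension at most $d$, because every path of length $d+1$ that it realizes is also realized by $\mathcal H$.

The next three lemmas are proved in Sections 6.4–6.6. Let $\gamma_0=1/(2m(m+n_0))$.

**Lemma 5.1.** *Let $0<\gamma\le\gamma_0$ and $0\le j\le\rho_*$. If $G\subseteq F_j$ has at least $4m\gamma^{-d}$ members, then there are a finite nonempty $G'\subseteq G$ and a function $g\in F_{j+1}$ such that, at every point, at most a $\gamma$ fraction of $G'$ disagrees with $g$.*

**Lemma 5.2.** $\rho_*=\rho$.

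Lemma 5.2 is a variant of Bhaskar's theorem, in the form that we need.

**Experts.** Fix $\eta\le1/10$ with $1/\eta$ an integer. Let $\Delta$ be a positive integer, and put $K=\Delta/\eta$ and $r=K-2\Delta$. An *expert* is a pair $e=(f,j)$ with $0\le j\le\rho$ and $f\in F_j$. Its *score* on a stream $S$ is
$$s_S(f,j)=\mathrm{err}_S(f)+(\rho-j)K,$$
where $\mathrm{err}_S(f)$ is the number of errors of $f$ on $S$. Let $s^*_S$ be the least score, and define
$$\mathrm{Near}(S)=\big\{e:\ s_S(e)<\min\{(\rho+1)K,\ s^*_S+\Delta\}\big\}.$$
Let $\Lambda_R(S)$ be the union of $\mathrm{Near}(S')$ over all streams $S'$ obtained by replacing at most $R$ examples of $S$.

**Lemma 5.3.** *There is an integer $N=N(\mathcal H,\eta)$, independent of $\Delta$, such that $|\Lambda_r(S)|\le N$ for every stream $S$, realizable or not.*

**Parameters.** Set
$$Q=\frac{64N(\rho+1)}{\eta^3},\qquad P=\frac{(\rho+1)Q}{\eta},\qquad\alpha=\frac{\eta\epsilon}{5P}.$$
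For a positive integer $B$, put $\Delta=QB$ and $\xi=(Q+1)^Ne^{-\alpha B/2}$. Take the least $B$ for which
$$(1-2\eta)\epsilon(r-1)\ge\ln\tfrac1\delta,\qquad B\ge\tfrac2\eta,\qquad\xi\le\min\{\alpha,\tfrac1{PT}\},\qquad(P+T)e^{-\eta^2\epsilon B/32}\le\tfrac1T.\tag{3}$$
Since $N,Q,P,\alpha$ do not depend on $T$ or $\delta$, and $r=(1-2\eta)K$,
$$K\le\frac{\ln(1/\delta)}{(1-2\eta)^2\epsilon}+O_{\mathcal H,\epsilon,\eta}(\ln T).\tag{4}$$

**Weights.** For $0\le i\le P$, define
$$v_{i,S}(e)=\big(\min\{iB,\ s_S^*+\Delta\}-s_S(e)\big)_+\in[0,\Delta].$$
As $PB=(\rho+1)K$, this vector is supported in $\mathrm{Near}(S)$. Replacing one example changes each coordinate by at most $2$.

The procedure $\mathsf{Select}(i,S,R)$ is an exponential mechanism [MT07]. Among the vectors $w$ with entries in $\{0,B,\dots,QB\}$ and support in $\Lambda_R(S)$, it draws one with probability proportional to $\exp(-\alpha\|w-v_{i,S}\|_\infty)$.

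> **Algorithm 1.**
>
> Draw a secret $R\in\{1,\dots,r\}$ with probability proportional to $e^{-(1-2\eta)\epsilon R}$.
>
> For each phase $i=0,\dots,P-1$:
>
> 1. Let $S_i$ be the stream so far. Draw $w=\mathsf{Select}(i,S_i,R)$.
> 2. Set $p(x)=\sum_{(f,j)}w(f,j)f(x)/\|w\|_1$, or $p\equiv0$ if $w=0$.
> 3. Start a new AboveThreshold with threshold $(1+\eta/4)B$ and parameter $\eta\epsilon$.
> 4. In each round $t$, until AboveThreshold halts:
>    - Draw a fresh uniform $u_t\in[\eta,1-\eta]$ and publish $h_t(x)=\mathbf 1[p(x)>u_t]$.
>    - Receive $(x_t,y_t)$. Let $q_t=|p(x_t)-y_t|$, and define the *charge* $c_t=q_t\mathbf 1[q_t\ge\eta]$.
>    - Give AboveThreshold the sum of the charges of the current phase.
>
> If all $P$ phases end, publish the zero function in the remaining rounds.

### 5.1 Technical Overview

**Why the scores work.** The true hypothesis enters at layer $0$, with a handicap of $\rho K$. So it suffices to compete with the best score. If many experts of one layer were almost best, their majority vote would make about as many errors and would have a handicap smaller by $K$. It would then beat the best score, which is impossible. This argument tolerates almost $K$ replaced examples. The resulting Lemma 5.3 takes the place of the global stability lemma of [GL21].

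**Why no constant is lost.** Splitting the privacy budget among the phases would multiply the leading term by a large constant. We instead spend almost all of $\epsilon$, and all of $\delta$, on the single variable $R$. Every outcome available on a stream with radius $R$ is available on a neighbouring stream with radius $R+1$. One shift of $R$ therefore serves all the phases at once. Randomizing a Hamming distance is in the spirit of [DL09].

The remaining choices are among boundedly many options, and cost $O(\ln T)$ mistakes even on a small privacy budget. The weights $v_{i,S}$ are those of regret matching [HM00]. They vanish outside $\mathrm{Near}(S)$, and they compete with the best score with leading constant $1$.

**The lower bound.** The adversary descends through $\rho$ very wide stars and picks a secret arm of each. It tests the secret point whenever the learner is likely to err there, and audits the other points in the remaining rounds. A learner that escapes both kinds of mistake reveals the secret. By (1), it cannot do so before about $\ln(1/\delta)/\epsilon$ tests.

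## 6 Proofs

### 6.1 Proof of Theorem 4.1(a)

Call an outcome $w$ of $\mathsf{Select}(i,S,R)$ *accurate* if $\|w-v_{i,S}\|_\infty<B$. An accurate $w$ vanishes wherever $v_{i,S}$ does, so it is available already for $R=0$. Rounding $v_{i,S}$ gives an accurate outcome at distance at most $B/2$. For $R\le r$ there are at most $(Q+1)^N$ outcomes, by Lemma 5.3. So the inaccurate outcomes have at most $\xi$ times the total weight of the accurate ones. Writing $Z_R(S)$ for the normalizing constant, we get, for $0\le R\le r$,
$$\Pr[w\text{ is inaccurate}]\le\xi,\qquad Z_R(S)\le(1+\xi)Z_0(S).\tag{5}$$

**Privacy.** Let $S,S'$ be neighbours, possibly equal, and let $1\le R<r$. Since $\Lambda_0(S')\subseteq\Lambda_R(S)$, (5) gives
$$Z_{R+1}(S')\le(1+\xi)Z_0(S')\le(1+\xi)e^{2\alpha}Z_R(S).$$
Also $\Lambda_R(S)\subseteq\Lambda_{R+1}(S')$ and $\xi\le\alpha$. Hence, for every $w$,
$$\Pr[\mathsf{Select}(i,S,R)=w]\le e^{5\alpha}\Pr[\mathsf{Select}(i,S',R+1)=w].\tag{6}$$

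Fix the adversary's coins and the numbers $u_t$. Let a *transcript* $o$ list the selected vectors and the answers of AboveThreshold. It determines the hypotheses, and hence the two neighbouring streams that the adversary offers. Given $b$ and $R$, the probability of $o$ is a product of one $\mathsf{Select}$ factor and one AboveThreshold factor per phase.

For $a<r$, compare $(b,R=a)$ with $(1-b,R=a+1)$.

- By (6), the $\mathsf{Select}$ factors contribute a ratio of at most $e^{5\alpha P}=e^{\eta\epsilon}$.
- Given $o$, the differing example changes only the charge of its own round. It therefore affects one AboveThreshold factor, by a ratio of at most $e^{\eta\epsilon}$.
- The distribution of $R$ contributes $e^{(1-2\eta)\epsilon}$.

Thus $\Pr_b[o,R=a]\le e^\epsilon\Pr_{1-b}[o,R=a+1]$. By (3), $\Pr[R=r]\le e^{-(1-2\eta)\epsilon(r-1)}\le\delta$. Summing over $a<r$ and over the transcripts in an event, and then averaging over the fixed coins, proves $(\epsilon,\delta)$-privacy.

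**Utility.** Let $\mathcal E$ be the event that all selections are accurate and all Laplace variables have magnitude at most $\eta B/8$. By (3) and (5), $\Pr[\mathcal E]\ge1-2/T$. On $\mathcal E$:

- every completed phase has total charge at least $B$;
- every phase has total charge at most $(1+\eta/2)B+1\le(1+\eta)B$;
- consequently, every phase has at most $L:=2B/\eta$ rounds of nonzero charge.

**Claim 6.1.** *On $\mathcal E$, if the stream is realizable, then $\sum_tc_t\le(1+\eta)(\rho+\eta)K$.*

*Proof.* Suppose that $i\le P$ phases have been completed, and let $S_i$ be the stream at that moment. Put
$$a_i(e)=(iB-s_{S_i}(e))_+,\qquad\Psi_i=\sum_ea_i(e)^2.$$
We show by induction that $\Psi_i\le4NL^2i$. Note that $4NL^2P=\Delta^2/4$ by the choice of $Q$. Scores are nonnegative, so $\Psi_0=0$.

Assume the bound for $i$, and suppose that phase $i$ is completed. Then $a_i\le\Delta/2$ and $a_{i+1}\le a_i+B\le\Delta$ in every coordinate. So the cap $s^*+\Delta$ has no effect at either time: $a_i=v_{i,S_i}$ and $a_{i+1}=v_{i+1,S_{i+1}}$. In particular, each has at most $N$ nonzero coordinates.

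Let $w$ be the vector of phase $i$. Let $\ell(e)\le L$ count the errors of $e$ in the rounds of this phase that have nonzero charge. Then
$$\sum_ew(e)\ell(e)=\|w\|_1\sum_{t\text{ in phase }i}c_t\ge\|w\|_1B.$$
Thus $\sum_ew(e)(B-\ell(e))\le0$. Since $w$ is accurate and $|B-\ell(e)|\le L$, it follows that
$$\sum_ea_i(e)(B-\ell(e))\le NBL.$$
Moreover $a_{i+1}(e)\le(a_i(e)+B-\ell(e))_+$. Squaring and summing over the union of the two supports gives
$$\Psi_{i+1}\le\Psi_i+2NBL+2NL^2\le\Psi_i+4NL^2,$$
which completes the induction.

Let $h^\star\in\mathcal H$ be consistent with the stream. The expert $(h^\star,0)$ always has score $\rho K$, so $iB-\rho K\le\Delta/2$ whenever $i$ phases have been completed. In particular $i<P$, and every round belongs to a phase. If $i$ is the final number of completed phases, the total charge is at most
$$(i+1)(1+\eta)B\le(1+\eta)(\rho K+\Delta).\qquad\blacksquare$$

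The number $u_t$ is independent of $p$ and $(x_t,y_t)$. Given these, the probability of a mistake is $(q_t-\eta)/(1-2\eta)$ truncated to $[0,1]$, which is at most $c_t/(1-\eta)$. The total charge never exceeds $T$. Hence the expected number of mistakes is at most
$$\frac{(1+\eta)(\rho+\eta)K+2}{1-\eta}.$$
By (4), a sufficiently small $\eta$ gives part (a). $\blacksquare$

### 6.2 Proof of Theorem 4.1(b)

Assume $\rho\ge1$. Fix a private learner and $\eta\in(0,1)$. Set
$$\tau=\lfloor T/\rho\rfloor,\qquad k=\lfloor(1-\eta)\ln(1/\delta)/\epsilon\rfloor,\qquad n=\lceil(\tau+1)/\delta\rceil.$$
Then $k\to\infty$, $k=o(\tau)$ and $\ln n=o(\tau)$. All estimates below are uniform over the learner.

By Lemma 5.2, $\mathrm{rk}_n(\mathcal H)\ge\rho$. The adversary plays $\rho$ stages of $\tau$ rounds each, starting with $V=\mathcal H$. In each stage it takes a star $(x^a,y^a)_{a\in[n]}$ that witnesses the remaining rank of $V$, and draws a uniform secret $I\in[n]$. It presents only examples consistent with every member of $V^I$, and then replaces $V$ by $V^I$. Leftover rounds repeat the last example. The stream is therefore realizable.

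It suffices to force $(1-\eta-o(1))k$ expected mistakes in each stage, since $\eta$ is arbitrary.

**One stage.** Number the rounds of the stage $1,\dots,\tau$. Put
$$g_t(a)=\mathbf 1[h_t(x^a)\ne y^a],\qquad G_t(a)=\sum_{s\le t}g_s(a).$$
In round $t$ the adversary draws $J_t$ from the distribution $\mu_t(a)\propto e^{G_{t-1}(a)}$ on $[n]\setminus\{I\}$. It presents one of two examples:

- the *test* $(x^I,1-y^I)$, which is a mistake if $g_t(I)=0$;
- the *audit* $(x^{J_t},y^{J_t})$, which is a mistake if $g_t(J_t)=1$.

The adversary records hypotheses only on the finitely many points of its stars, so it has finitely many possible histories. Given its history before round $t$, which includes $I$, let $p_t$ be the probability that $g_t(I)=1$ if the test is presented. Let $p'_t$ be the same probability if the audit is presented. The adversary tests exactly when $p_t\le\eta$ and it has made fewer than $k$ tests in this stage. This defines the strategy recursively in $t$. On histories of probability zero, it audits.

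We need two inequalities:
$$\mathbb E(p_t-e^\epsilon p'_t)_+\le\delta,\tag{7}$$
$$\mathbb E\big[\mathbf 1[\text{audit at }t]\,\langle\mu_t,g_t\rangle\big]\le e^\epsilon\Pr[\text{audit and mistake at }t]+\delta.\tag{8}$$
Both are immediate if the learner does not look at the current point. In general they follow from privacy in round $t$. For (7), offer the test and the audit, and use the event $\{p_t>e^\epsilon p'_t,\ g_t(I)=1\}$. For (8), draw an independent $J'_t\sim\mu_t$, offer the audits of $J_t$ and $J'_t$, and use the event $\{\text{audit at }t,\ g_t(J'_t)=1\}$.

We may assume that the expected number of mistakes in the stage is at most $k$. Let $A$ be the event that fewer than $k$ tests are made. Each test is a mistake with conditional probability at least $1-\eta$, so the expected number of mistakes is at least $(1-\eta)k(1-\Pr[A])$. It remains to show that $\Pr[A]=o(1)$.

Let $\lambda=e^{-\epsilon}\eta\tau/2$. Let $U$ be the event that $\{a:G_\tau(a)\ge\lambda\}=\{I\}$.

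**Claim 6.2.** $\Pr[A]\le\Pr[U]+o(1)$.

*Proof.* Round $t$ multiplies $\sum_{a\ne I}e^{G_{t-1}(a)}$ by $1+(e-1)\langle\mu_t,g_t\rangle$. Hence
$$\max_{a\ne I}G_\tau(a)\le\ln n+2\sum_t\langle\mu_t,g_t\rangle.$$
There are at most $k$ tests, so by (8) the right side has expectation at most $\ln n+2(k+e^\epsilon k+\delta\tau)=o(\tau)$. By Markov's inequality, with probability $1-o(1)$ no $a\ne I$ reaches $\lambda$.

On $A$, there are at least $\tau-k$ audits, and each has $p_t>\eta$. So on $A$ the conditional means of $g_1(I),\dots,g_\tau(I)$ sum to at least
$$e^{-\epsilon}\Big(\eta(\tau-k)-\sum_t(p_t-e^\epsilon p'_t)_+\Big).$$
By (7), the last sum has expectation at most $\delta\tau=o(\tau)$. The difference between $G_\tau(I)$ and the sum of the conditional means is a martingale sum of variance at most $\tau/4$. Markov's and Chebyshev's inequalities now give $\Pr[A,\ G_\tau(I)<\lambda]=o(1)$. $\blacksquare$

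**Claim 6.3.** $\Pr[U]\le(k+1)\delta^\eta=o(1)$.

*Proof.* In experiment $0$, the learner receives the audit in place of each test of this stage. By (1),
$$\Pr[U]\le e^{k\epsilon}(\Pr\nolimits_0[U]+k\delta).$$
Experiment $*$ is like experiment $0$, except that $\mu_t$ ranges over all of $[n]$. There the interaction in this stage is independent of $I$. So $U$ has probability at most $1/n$, and $I$ is audited with probability at most $\tau/n$.

Experiment $0$ can be implemented by drawing as in experiment $*$ and redrawing whenever $I$ comes up. The two experiments then agree until $I$ is first drawn. Thus $\Pr_0[U]\le(\tau+1)/n\le\delta$. Finally, $e^{k\epsilon}\le\delta^{-(1-\eta)}$. $\blacksquare$

The two claims give $\Pr[A]=o(1)$, which proves part (b). $\blacksquare$

### 6.3 Proof of Theorem 4.2

**Upper bound.** Run Algorithm 1 with $u_t=1/2$. The privacy proof and Claim 6.1 apply unchanged to strong adversaries. A mistake now implies $c_t\ge1/2$, so the expected number of mistakes is at most $2(1+\eta)(\rho+\eta)K+4$.

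**The class.** On $\mathbb N^2$, consider the functions
$$\mathrm{row}_a(a',b')=\mathbf 1[a'=a],\qquad\mathrm{col}_b(a',b')=\mathbf 1[b'\ne b].$$
Take $\rho$ disjoint copies of $\mathbb N^2$, and let a hypothesis choose one such function on each copy.

The rows give arbitrarily wide stars on each copy, so the density is at least $\rho$. Conversely, a learner who is told which copies use rows makes at most one mistake per copy. A realized path is determined by this advice and the positions of the mistakes. Hence $\Phi(n)=O(n^\rho)$, and this is a Littlestone class of density $\rho$.

**The adversary.** Let $k$ be as in Section 6.2, and let $n=\lceil4k\,8^{2k}/\delta\rceil$. The adversary spends at most $2k$ rounds on each copy in turn, which is possible since $k=o(T)$. Within a copy it works in $[n]^2$ and draws a uniform secret $(a,b)$.

Call $((a,b'),1)$ a *row example* and $((a',b),0)$ a *column example*. The adversary presents examples on which $h_t$ errs, by the following rules, always using the smallest available index.

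1. While it has presented fewer than $k$ examples of each kind, it presents a row example with $b'\ne b$ or, failing that, a column example with $a'\ne a$. These are consistent with both $\mathrm{row}_a$ and $\mathrm{col}_b$.
2. If the row examples reach $k$ first, it commits to $\mathrm{col}_b$. It presents a column example if it can. Otherwise it takes the first column other than $b$ in which $h_t$ has a zero, and presents the first such zero with label $1$.
3. If the column examples reach $k$ first, it commits to $\mathrm{row}_a$ and acts symmetrically.

If the applicable rule offers no example, the adversary is *stuck*. It then presents any consistent example and leaves the copy. Before getting stuck it presents at most $k$ examples of each kind. If it is never stuck, it forces $2k$ mistakes on this copy.

**Getting stuck reveals a secret.** If the adversary is stuck under rule 1, then outside $(a,b)$ the hypothesis $h_t$ is $1$ on row $a$ and $0$ on column $b$. Two pairs $(a,b),(a',b')$ with this property share a coordinate, since otherwise they conflict at $(a,b')$. It follows that all such pairs lie in one row or all lie in one column. If the adversary is stuck under rule 2 or 3, then $h_t$ equals $\mathrm{col}_b$ or $\mathrm{row}_a$ on $[n]^2$.

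So every hypothesis $h$ determines sets $\mathcal A(h),\mathcal B(h)\subseteq[n]$, each of size at most $2$, such that being stuck at $h$ implies $a\in\mathcal A(h)$ or $b\in\mathcal B(h)$.

Let $E$ be the event that the adversary gets stuck at some $h_t$ with $b\in\mathcal B(h_t)$. In experiment $0$, replace every column example before that moment by one fixed example. Given $a$ and $h_t$, round $t$ of this experiment has at most eight possible outcomes, and their list does not depend on $b$:

- the adversary is stuck;
- the learner gets the fixed example;
- it gets the first or second zero of row $a$;
- it gets the first zero in the first or second column that contains a zero;
- it gets the first one in the first or second row that contains a one.

Fix $a$, the learner's coins and the earlier secrets. As $b$ varies there are at most $8^{2k}$ runs, and in each run the sets $\mathcal B(h_t)$ contain at most $4k$ values in total. Thus $\Pr_0[E]\le4k\,8^{2k}/n\le\delta$, and (1) gives $\Pr[E]\le(k+1)\delta^\eta=o(1)$.

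The same argument, with the row examples replaced, applies to $a$. The adversary therefore forces $(1-o(1))2k$ expected mistakes on each of the $\rho$ copies. Letting $\eta\to0$ completes the proof. $\blacksquare$

### 6.4 Proof of Lemma 5.1

We may assume that $G$ is finite. As long as there is a point at which each label is taken by more than a $\gamma$ fraction of the current family, pass to a side of smaller Littlestone dimension. This stops after at most $d$ steps, at a family $G'$ with $|G'|\ge\gamma^d|G|\ge4m$. Let $g$ be its pointwise majority. At each point, at most a $\gamma$ fraction of $G'$ disagrees with $g$.

We show that $g\in F_{j+1}$. For each $f\in G'\setminus\{g\}$ fix a point $x_f$ with $f(x_f)\ne g(x_f)$. Let $|Z|\le n_{j+1}$, and draw $f_1,\dots,f_m$ independently and uniformly from $G'$. Consider three bad events.

- Some $f_i$ equals $g$. This has probability at most $1/4$.
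- Some $f_i$ disagrees with $g$ on $Z$. This has probability at most $mn_0\gamma$.
- For some $l\ne i$, we have $f_i\ne g$ and $f_l$ disagrees with $g$ at $x_{f_i}$. This has probability at most $m^2\gamma$.

These bounds sum to at most $3/4$, so some draw avoids all three events. For such a draw take $x_i=x_{f_i}$, $y_i=g(x_i)$ and $V=\mathcal H[g,Z]$. Then
$$V^i=\mathcal H[f_i,\ Z\cup\{x_1,\dots,x_m\}].$$
Since $|Z|+m\le n_j$ and $f_i\in F_j$, each $V^i$ has rank at least $j$. Hence $\mathrm{rk}_m(\mathcal H[g,Z])\ge j+1$. $\blacksquare$

### 6.5 Proof of Lemma 5.2

For every $n\ge3$ we have $\mathrm{rk}_n(\mathcal H)\ge\rho_*$. Querying the $n$ points of a star, and recursing in each class $V^i$, gives $\Phi(n\rho_*)\ge n^{\rho_*}$. So $\rho\ge\rho_*$.

For the converse, fix a mistake tree of depth $n\ge1$, and let $N_0=\lceil4m\gamma_0^{-d}\rceil$. Define the *level* of a node as the largest $j$ such that some member of $F_j$ is consistent with the path to that node, or $-1$ if there is none. Levels are at most $\rho_*$ and do not increase along a path.

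At a node of level $j\ge0$, fewer than $N_0$ members of $F_j$ are consistent. Otherwise Lemma 5.1 would give a consistent member of $F_{j+1}$. So the descendants of level $j$ lie on fewer than $N_0$ paths, and every subtree hanging off these paths has a root of level at most $j-1$.

Let $L_j$ be the largest number of realized leaves under a node of level at most $j$. Then $L_{-1}=0$, because $\mathcal H\subseteq F_0$, and $L_j\le N_0+N_0nL_{j-1}$. Hence $\Phi(n)=O(n^{\rho_*})$. $\blacksquare$

### 6.6 Proof of Lemma 5.3

Let $\gamma=\min\{\gamma_0,\ \eta/(2\rho+4)\}$ and $N=(\rho+1)\lceil4m\gamma^{-d}\rceil$. Suppose that $|\Lambda_r(S)|>N$. Then for some $j\le\rho$, Lemma 5.1 applies to $G=\{f:(f,j)\in\Lambda_r(S)\}$. It gives $G'\subseteq G$ and $g\in F_{j+1}$. Since $F_{\rho+1}$ is empty, $j<\rho$, and $(g,j+1)$ is an expert.

Every $f\in G'$ makes fewer than $(\rho+1)K$ errors on some stream within distance $r\le K$ of $S$. So $\mathrm{err}_S(f)\le(\rho+2)K$. Each error of $g$ is shared by at least half of $G'$, and therefore $\mathrm{err}_S(g)\le2(\rho+2)K$.

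By averaging, some $f\in G'$ is correct on at most $\gamma\,\mathrm{err}_S(g)\le\eta K=\Delta$ of the examples of $S$ on which $g$ errs. Choose $S'$ within distance $r$ of $S$ such that $(f,j)\in\mathrm{Near}(S')$. On $S'$, there are at most $\Delta+r=K-\Delta$ examples on which $g$ errs and $f$ does not. Therefore
$$s_{S'}(g,j+1)\le s_{S'}(f,j)+(K-\Delta)-K<s^*_{S'},$$
contradicting the definition of $s^*_{S'}$. $\blacksquare$

## References

[Bha21] S. Bhaskar. Thicket density. *J. Symbolic Logic* 86(1), 2021.

[CLNSS24] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. arXiv:2403.00028.

[DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.

[DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[DSS24] D. Dmitriev, K. Szabó, A. Sanyal. On the growth of mistakes in differentially private online learning: a lower bound perspective. arXiv:2402.16778.

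[GL21] N. Golowich, R. Livni. Littlestone classes are privately online learnable. arXiv:2106.13513.

[HM00] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68, 2000.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2, 1988.

[LWY24] B. Li, W. Wang, P. Ye. The limits of differential privacy in online learning. arXiv:2411.05483.

[LWY25] B. Li, W. Wang, P. Ye. Private online learning against an adaptive adversary: realizable and agnostic settings. arXiv:2510.00574.

[Lyu26] X. Lyu. Private learning of Littlestone classes, revisited. STOC 2026; arXiv:2510.00076.

[MS14] M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. *Trans. Amer. Math. Soc.* 366, 2014.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[MY26] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.

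[RBG01] L. Rónyai, L. Babai, M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.* 14, 2001.

[San26] A. Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822.
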